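# Why Does AIM-α Work? A Short Proof for Two-Layer Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Amphibious Influence Maximization* (AIM) problem asks for $b_c$ content providers and $b_v$ users that jointly spread a message as widely as possible. The algorithm AIM-$\alpha$ of Lin and Lui outputs seeds and a number $\rho\ge\alpha/b_c$. Their main theorem states that the seeds are $(1-1/e-\epsilon)\rho$-approximate with probability at least $1-\delta$. The algorithm takes an influence maximization routine as a plug-in, and the original proof imports an accuracy guarantee for every call to it.

We give a shorter proof for any routine with that guarantee. We also prove the guarantee from scratch for a simple doubling routine, which makes the theorem unconditional for that choice in any diffusion model with reverse reachable sets. The key observation is that an affine error bound survives averaging. Accuracy on ordinary user sets therefore carries over to all provider sets at once, including those chosen after looking at the samples.

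## 1 INTRODUCTION

An advertiser who buys space on a few websites must also decide which of their readers to target. A website is useful only if it reaches targeted readers, and a targeted reader is useful only if some chosen website reaches her. Chen et al. [4] formalized this joint choice as the AIM problem and showed that constant-factor approximation is NP-hard.

Lin and Lui [9] proposed AIM-$\alpha$. It enumerates sets of $\alpha$ providers, prunes unpromising sets, finds users for the others, and then tries three larger provider sets. Their main theorem [9, Theorem 5.3] certifies the ratio that the algorithm reports. The proof has three layers. It imports the analysis of IMM [14] or SSA [12] for selecting users. It then shows that the best $\alpha$-set survives pruning, and derives a guarantee for the enumeration phase. Finally, it transfers that guarantee to the output.

**Contributions.** We prove the theorem with the same ratio, failure probability and parameter range, using one sampling lemma and one chain of inequalities.

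- *The sampling lemma* (Lemma 4.2) replaces the analysis of IMM or SSA. It concerns a routine that doubles its sample until the greedy solution covers enough sets. Its proof needs no martingales, no preliminary estimate of the optimum and no validation sample. It also justifies the reuse of samples between calls.
- *The chain of inequalities* (Theorem 5.1) follows a single fixed provider set and holds whether or not that set is pruned. No separate theorem about the enumeration phase is needed. This part applies to every routine with the accuracy property that [9] uses.

Apart from specifying the plug-in routine, we leave AIM-$\alpha$ as it is. The only results we take from elsewhere are the greedy bound for maximum coverage, Hoeffding's inequality and the defining identity of reverse reachable sets.

**Paper organization.** Section 2 collects the tools and Section 3 defines the problem. Section 4 proves the sampling lemma. Section 5 describes AIM-$\alpha$ and proves the theorem. Section 6 discusses related work and Section 7 concludes.

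## 2 BACKGROUND

### 2.1 Influence maximization

Let $G=(V,E)$ be a social network with $n$ users. For $S\subseteq V$, let $\sigma(S)$ be the expected number of users influenced by the seeds $S$, the seeds included [8]. As in [9], we assume that we can sample *reverse reachable sets* (RR-sets). These are random sets $R\subseteq V$ satisfying

$$\sigma(S)=n\cdot\Pr[R\cap S\ne\emptyset]\qquad\text{for all }S\subseteq V. \tag{1}$$

Such samplers exist for the Independent Cascade and Linear Threshold models [2, 14]. We say that $S$ *covers* $R$ if the two sets intersect.

### 2.2 Standard tools

Write $\gamma=1-1/e$.

**Greedy coverage** [10]. Given a finite list of sets, pick $k$ nodes one at a time, each covering as many new sets as possible. The result covers at least $\gamma$ times as many sets as any $k$ nodes do.

**Hoeffding's inequality** [7]. The average of $\tau$ independent $\{0,1\}$ variables falls below its mean by more than $x$ with probability at most $e^{-2\tau x^2}$.

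We use the Chernoff bound in the following affine form, derived in the appendix.

**Lemma 2.1 (Chernoff bound).** *Let $Z$ be a sum of independent $\{0,1\}$ variables, and let $\mu=\mathbb E Z$, $0<\eta\le1$ and $L>0$. With probability at least $1-2e^{-L}$, we have $|Z-\mu|\le\eta\mu+L/\eta$.*

## 3 PROBLEM DEFINITION

**Propagation model.** In addition to $G$, we have a set $C$ of $n_c$ content providers. Each link $(c,v)\in C\times V$ is *live* independently with probability $M_{cv}$. Given $X\subseteq C$ and $Y\subseteq V$, let $A$ be the set of users in $Y$ with a live link from $X$. Thus $A$ contains each $v\in Y$ independently with probability

$$p_X(v)=1-\prod_{c\in X}(1-M_{cv}).$$

The users in $A$ then act as seeds in $G$. With $R$ independent of the links, the spread is

$$\sigma(X,Y)=\mathbb E_A[\sigma(A)]=n\cdot\Pr[\text{a live link joins }X\text{ to }Y\cap R]. \tag{2}$$

In particular, $\sigma(X,Y)$ is monotone in both arguments.

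**Definition 3.1 (AIM [4]).** Maximize $\sigma(X,Y)$ subject to $|X|=b_c$ and $|Y|=b_v$. We denote the maximum by $OPT$.

**Parameters.** Fix an integer $1\le\alpha\le b_c$ and $0<\delta<1$. We take $0<\epsilon<\gamma$, since the guarantee is vacuous for larger $\epsilon$. As in [9], let

$$\delta'=\frac{\delta}{\binom{n_c}{\alpha}+4},$$

and let $\epsilon_a,\epsilon_b>0$ be any numbers with $\gamma(\epsilon_a+\epsilon_b)/(1+\epsilon_a)\le\epsilon$. This condition is equivalent to

$$\frac{\gamma(1-\epsilon_b)}{1+\epsilon_a}\ge\gamma-\epsilon, \tag{3}$$

so $\epsilon_b<1$.

## 4 THE BASIC SUBROUTINE

We first describe how spreads are estimated from shared samples. We then give the routine for selecting users and prove that it is accurate.

### 4.1 Influence estimation

AIM-$\alpha$ keeps a single *pool* $R_1,R_2,\dots$ of independent RR-sets. The sets are generated on demand, but we may regard the whole sequence as drawn in advance.

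A call with provider set $X$ reads the pool from the beginning. Using fresh coins, it forms $R_i^X$ by keeping each $v\in R_i$ independently with probability $p_X(v)$. Given $R_i$ and $X$, the set $R_i^X\cap Y$ has the same distribution as $R_i\cap A$. Hence

$$\Pr[R_i^X\cap Y\ne\emptyset\mid R_i,X]=\Pr_A[R_i\cap A\ne\emptyset]. \tag{4}$$

When $X$ is fixed in advance, averaging (4) over $R_i$ gives $\sigma(X,Y)/n$.

We write $K_t(S)$ for the number of sets among $R_1,\dots,R_t$ covered by $S$. We write $N_t(Y)$ for the number of sets among $R_1^X,\dots,R_t^X$ covered by $Y$.

### 4.2 Subroutine for finding seed users

A call `FindUser`$(X)$ returns a set $Y$ of $b_v$ users and an estimate $s$ of $\sigma(X,Y)$.

**Definition 4.1 (Accurate call).** The call is *accurate* if

$$\gamma(1-\epsilon_b)\max_{|Y'|=b_v}\sigma(X,Y')\;\le\; s\;\le\;(1+\epsilon_a)\,\sigma(X,Y). \tag{5}$$

This is the property that the original proof obtains from [9, Lemma 4.3] and the greedy bound. Algorithm 1 achieves it directly, with

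$$\eta=\frac{\min\{\epsilon_a,\epsilon_b\}}5,\qquad L_t=\ln\frac{8t^2(n+1)^{b_v}}{\delta'},\qquad \Lambda_t=\frac{3L_t}{\eta^2}.$$

> **Algorithm 1:** `FindUser`$(X)$
>
> 1. If $p_X(v)=0$ for all $v$, return any $b_v$ users and $s=0$.
> 2. For $t=1,2,4,\dots$, choose a set $Y$ of $b_v$ users greedily to cover $R_1^X,\dots,R_t^X$. As soon as $N_t(Y)\ge\Lambda_t$, return $Y$ and $s=nN_t(Y)/t$.

**Lemma 4.2 (`FindUser`).** *Let $X$ depend arbitrarily on the pool and on the randomness used before the call. Algorithm 1 terminates almost surely, and it is accurate with probability at least $1-\delta'$.*

**Proof.** If Line 1 returns, all terms in (5) are zero. Otherwise some $v$ has $p_X(v)>0$. By (1) and the law of large numbers, $v$ lies in a positive limiting fraction of the sets $R_i^X$. The greedy coverage thus grows linearly in $t$, while $\Lambda_t$ grows logarithmically, so the loop ends.

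Let $P_t(Y')$ be the expectation of $N_t(Y')$ given the pool and $X$. Consider the following inequalities, for all $t\ge1$, all $|S|\le b_v$ and all $|Y'|=b_v$:

$$|K_t(S)-t\sigma(S)/n|\le\eta\, t\sigma(S)/n+L_t/\eta, \tag{6}$$

$$|N_t(Y')-P_t(Y')|\le\eta\,P_t(Y')+L_t/\eta. \tag{7}$$

Lemma 2.1 applies to (6) by (1). It applies to (7) after conditioning on the pool and $X$, because the coins are fresh. For each $t$ there are at most $2(n+1)^{b_v}$ inequalities, each failing with probability at most $2e^{-L_t}$. The total failure probability is at most $\sum_{t\ge1}\delta'/(2t^2)<\delta'$. Assume that all of them hold.

Fix $Y'$, let $A\subseteq Y'$ be its random activated subset, and put $m=t\sigma(X,Y')/n$. By (4) and (2),

$$P_t(Y')=\mathbb E_A[K_t(A)],\qquad m=\mathbb E_A[t\sigma(A)/n].$$

Every value of $A$ is one of the sets $S$ in (6), *whatever $X$ is*. Averaging (6) over $S=A$ therefore gives $|P_t(Y')-m|\le\eta m+L_t/\eta$. In particular, $\eta P_t(Y')\le2\eta m+L_t/\eta$. Adding (7), we get

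$$|N_t(Y')-m|\le3\eta m+3L_t/\eta=3\eta m+\eta\Lambda_t. \tag{8}$$

Now let $t$ be the value at which the loop ends, so that $n\Lambda_t/t\le s$. Multiplying (8) by $n/t$ gives

$$|nN_t(Y')/t-\sigma(X,Y')|\le3\eta\,\sigma(X,Y')+\eta s\qquad\text{for all }|Y'|=b_v.$$

For $Y'=Y$, this yields $(1-\eta)s\le(1+3\eta)\sigma(X,Y)$. For any $Y'$, the greedy bound gives $nN_t(Y')/t\le s/\gamma$, and so $(1-3\eta)\sigma(X,Y')\le(1+\eta)s/\gamma$. Since $\eta\le1/5$,

$$\frac{1+3\eta}{1-\eta}\le1+5\eta\le1+\epsilon_a,\qquad\frac{1-3\eta}{1+\eta}\ge1-5\eta\ge1-\epsilon_b.$$

These are the two halves of (5). □

**Sample size.** Let $\sigma^*=\max_{|Y'|=b_v}\sigma(X,Y')>0$, and suppose (8) holds. If the test fails at $t$, then $(1-3\eta)t\sigma^*/n<(1/\gamma+\eta)\Lambda_t$, so $t<5n\Lambda_t/\sigma^*$. The final $t$ is therefore at most $10n\Lambda_t/\sigma^*$. Apart from the $\ln t$ inside $L_t$, this is the usual order $n(b_v\log n+\log(1/\delta'))/(\eta^2\sigma^*)$ for RR-set methods. No term counts the provider sets of size $b_c$.

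## 5 APPROXIMATION ALGORITHM

### 5.1 Design of AIM-$\alpha$

Algorithm 2 restates Algorithms 2 and 4 of [9]. For pruning, it uses a fixed sample size $\tau\ge1$ and the bound

$$u(X)=\frac n\tau\,\bigl|\{i\le\tau:R_i^X\ne\emptyset\}\bigr|+n\sqrt{\frac{\ln(1/\delta')}{2\tau}}.$$

> **Algorithm 2:** AIM-$\alpha$ [9]
>
> 1. *Enumeration.* Set $s_\alpha=0$. For each $X\subseteq C$ of size $\alpha$, prune $X$ if $u(X)<s_\alpha/(1+\epsilon_a)$. Otherwise call `FindUser`$(X)$. If its estimate is at least $s_\alpha$, store the result as the *basic solution* and set $s_\alpha$ to that estimate.
> 2. *Post-optimization.* Build three sets of $b_c$ providers, and call `FindUser` on each.
> 3. *Output.* Among the basic solution and these three solutions, take one with the largest estimate $s$. Add providers if it has fewer than $b_c$. Return it with $\rho=(s/s_\alpha)\cdot\alpha/b_c$.

We read $s/s_\alpha$ as $1$ if $s_\alpha=0$. For $\alpha=1$, the original pseudocode sorts the providers by decreasing $u$ and stops at the first pruned one. This agrees with Step 1, since all later providers would be pruned too. The three sets in Step 2 are built by heuristics that use the pool and earlier results, including one auxiliary call whose estimate is discarded. Our proof holds for any way of building them.

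### 5.2 Performance analysis

**Theorem 5.1 (AIM-$\alpha$).** *Let `FindUser` be Algorithm 1, or any other routine for which each call made by AIM-$\alpha$ is inaccurate with probability at most $\delta'$. Then the output $(X,Y)$, $\rho$ satisfies $\rho\ge\alpha/b_c$, and with probability at least $1-\delta$,*

$$\sigma(X,Y)\ge(1-1/e-\epsilon)\cdot\rho\cdot OPT.$$

**Proof.** We have $\rho\ge\alpha/b_c$ because $s\ge s_\alpha$. For the second claim, we may assume $OPT>0$.

Let $(X^*,Y^*)$ be optimal. Whenever the event in (2) occurs for $(X^*,Y^*)$, one provider of $X^*$ suffices to make it occur. A uniformly random $\alpha$-subset of $X^*$ contains that provider with probability $\alpha/b_c$. So there is a fixed $\alpha$-set $W$ with

$$\sigma(W,Y^*)\ge(\alpha/b_c)\cdot OPT.$$

By (4) and Hoeffding's inequality, $u(W)\ge\sigma(W,V)$ except with probability $\delta'$. At most $\binom{n_c}\alpha+3$ calls produce candidate solutions. Each is inaccurate with probability at most $\delta'$, by Lemma 4.2 or by hypothesis. Thus, with probability at least $1-\delta$, the bound on $u(W)$ holds and all these calls are accurate. Assume this.

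If $W$ is pruned, then $s_\alpha>u(W)\ge\sigma(W,V)\ge\sigma(W,Y^*)$, because $s_\alpha$ never decreases. If $W$ is not pruned, then $s_\alpha\ge\gamma(1-\epsilon_b)\sigma(W,Y^*)$ by the left half of (5). In both cases,

$$s_\alpha\ge\gamma(1-\epsilon_b)\cdot(\alpha/b_c)\cdot OPT>0.$$

Apply the right half of (5) to the call that produced the output. Adding providers cannot reduce the spread, so (3) gives

$$\sigma(X,Y)\ge\frac{s}{1+\epsilon_a}=\frac{\rho\,(b_c/\alpha)\,s_\alpha}{1+\epsilon_a}\ge\frac{\gamma(1-\epsilon_b)}{1+\epsilon_a}\,\rho\cdot OPT\ge(\gamma-\epsilon)\,\rho\cdot OPT.\qquad\square$$

**Other plug-in routines.** The hypothesis of Theorem 5.1 is the one that the proof in [9] uses. It does not follow automatically from a classical influence maximization guarantee, for two reasons.

First, the sets in Step 2 depend on the pool, so their thinned samples need not be independent with the intended distribution. Lemma 4.2 covers this dependence. A routine known to be accurate only for fixed $X$ meets the hypothesis if those three calls receive fresh RR-sets. We do not claim that SSA meets it on the shared pool.

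Second, $\sigma(X,Y)$ can be arbitrarily small. Take one provider, two isolated users, $\alpha=b_c=b_v=1$, and $M=(q,0)$ or $M=(0,q)$. Suppose a routine sees $M$ only through thinned samples and caps their number independently of $M$, as unmodified IMM does [3, Section 2.3]. As $q\to0$, all samples are empty in both instances with probability tending to one. On one of the instances, the output then has spread zero with probability at least $1/2-o(1)$. Some condition on the routine is therefore necessary, and this is why Algorithm 1 has no cap.

## 6 RELATED WORK

The algorithm AIM-$\alpha$, the thinned samples and the theorem are due to Lin and Lui [9]. We keep their use of Hoeffding's inequality, their division of the failure probability and their final rescaling by $\rho$. Our two-case treatment of pruning is the usual branch-and-bound argument.

RR-sets were introduced by Borgs et al. [2]. Sampling until a count reaches a threshold goes back to Dagum et al. [6], and it is used for influence maximization in BCT [11] and SSA [12]. Algorithm 1 follows that idea. Chen [3] identified a gap concerning the random sample size in IMM, and one of his repairs is a union bound over sample sizes, which we also use. Zhang [15, Theorem 3.7] combines uniform accuracy with the greedy bound in a short proof for a prescribed sample size. Reporting a ratio from a lower bound on the solution and an upper bound on the optimum is also the approach of OPIM [13].

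The closest work to Lemma 4.2 is that of Chen, Wu and Yu [5]. They express the spread of random seeds as a partial coverage of RR-sets, which is the identity behind (4), and their sample size pays for a union bound over marketing strategies. We instead average the error bounds of deterministic user sets. The principle that uniform estimates pass to convex hulls is standard in learning theory (see, e.g., [1]). Our contribution is its use here to handle all provider sets and the reuse of samples in one step.

## 7 CONCLUSION

The guarantee of AIM-$\alpha$ rests on two facts. The best estimate in the enumeration is large, whether or not a good provider set is pruned, and the estimate of the output is not much larger than its true spread. Both follow from the accuracy of `FindUser` and one application of Hoeffding's inequality. For the doubling routine, accuracy follows from a Chernoff bound and averaging, even when all calls share their samples.

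## APPENDIX

**Proof of Lemma 2.1.** Let $\lambda=\pm\eta$. Independence and $1+x\le e^x$ give $\mathbb E e^{\lambda Z}\le\exp((e^\lambda-1)\mu)$. Since $e^\lambda-1\le\lambda+\lambda^2$ for $|\lambda|\le1$, we have $\mathbb Ee^{\lambda(Z-\mu)}\le e^{\eta^2\mu}$. By Markov's inequality, $\lambda(Z-\mu)>\eta^2\mu+L$ has probability at most $e^{-L}$. Dividing by $\eta$ and taking a union bound over the two signs proves the lemma. □
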